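# Strongly relevant variables in finite random forests: the role of resampling

Claude

*Autonomous unpublished manuscript*

> **Overview.** Sutera (2019) shows that an infinite forest, grown from the exact distribution of categorical data, gives a positive impurity importance to every strongly relevant variable, whatever the number $K$ of candidate variables per node. We prove a version of this guarantee for finitely many trees grown on resamples of a finite learning set. It holds for every distribution with finite support and every $K$, for both the Shannon and the Gini impurity, and also for Breiman's optimised binary splits. We determine the worst-case exponent of the failure probability: with the usual bootstrap, it decays essentially like the inverse of the number of trees. Finally, we show that the guarantee fails without resampling, for every $K\ge2$.

## 1 Motivation

The Mean Decrease of Impurity (MDI) is widely used to select features with random forests (Breiman, 2001). When $K>1$ variables compete at each node, an informative variable can be masked by the others and receive no importance. The main protection against this effect is the following result. Here $r$ is the number of relevant variables, $q$ is the maximal depth, and the two subscripts are the sample size and the number of trees.

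**Theorem A** (Sutera, 2019, Theorems 5.16 and 7.2; Sutera et al., 2018). *Consider categorical variables, multiway splits and the Shannon impurity. If $r\le q$, then for every $K$,*
$$X_m\text{ strongly relevant}\ \Longrightarrow\ Imp^{K,q}_{\infty,\infty}(X_m)>0 .$$

The proof postpones the split on $X_m$ until it becomes informative, and it relies on ties being broken at random. On a finite sample, however large, ties between population scores are broken by sampling noise. This noise favours some variables, it is common to all trees, and the decisions it makes along a branch are dependent. The forest of Theorem A is therefore not, in general, the limit of the forests that are actually grown.

Our contribution is three-fold. Suppose that each of $N_T$ trees is grown on $\lceil\lambda N\rceil$ observations drawn with replacement from a learning set of size $N$.

1. For every $\beta<1/\lambda$, a strongly relevant variable has importance at most $\delta$ with probability $O(\delta^\beta+N_T^{-\beta}+e^{-cN})$, while irrelevant variables have importance $O_P(1/N)$ (Section 3). No assumption on the distribution is added to those of Theorem A.
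2. This bound is false for every $\beta>1/\lambda$ (Section 4).
3. Without resampling, all strongly relevant variables but one can have importance $O(1/N)$ with probability arbitrarily close to one, even in an infinite forest (Section 5).

**Related works.** Louppe et al. (2013) characterise population MDI for $K=1$. Sutera et al. (2021) relate it to Shapley values and restate Theorem A for $K>1$. Soonaye et al. (2026) study masking in population forests under a linear model. In finite samples, Li et al. (2019) bound the MDI of noise variables from above. The positive results that we know for signal variables require some structure: additivity and independent inputs (Scornet, 2023), marginal effects (Klusowski and Tian, 2021), or a Boolean threshold model (Behr et al., 2022). That noise does not choose uniformly among uninformative splits is documented by Strobl et al. (2007) and Durst et al. (2026).

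Three earlier ideas are close to our arguments. Following one configuration of the other inputs down the tree is taken from the proof of Theorem A. Reweighting the data to expose variables of zero gain is the principle of skewing (Page and Ray, 2003; Hellerstein et al., 2009); there the weights are chosen by the learner, whereas ours are bootstrap fluctuations of order $N^{-1/2}$. Bühlmann and Yu (2002) observed that a bagged hard decision has a random limit near a tie, which is the mechanism behind Section 4.

## 2 Background

### Notational conventions

The inputs $V=\{X_1,\dots,X_p\}$ and the output $Y$ take finitely many values. Their joint law is $P$, its support is $\Omega$, and $V^{-m}=V\setminus\{X_m\}$. Following Kohavi and John (1997), $X_m$ is *relevant* if it depends on $Y$ given some $B\subseteq V^{-m}$, *strongly relevant* if this holds for $B=V^{-m}$, and *irrelevant* if it is not relevant. The set of relevant variables is $R$, and $r=|R|$. By the chain rule for mutual information, any set $S$ of irrelevant variables satisfies
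$$I(S;Y\mid B)=0\qquad\text{for all }B\subseteq V\setminus S. \tag{1}$$

The impurity $i$ is a continuous, strictly concave function on the simplex of label distributions that vanishes at the vertices. We assume that it is $C^2$ with a negative definite Hessian on the relative interior of each face. The Shannon and Gini impurities both qualify.

A node $t$ is identified with a non-empty subset of $\Omega$. It is *impure* if $Y$ is not constant on it. A split $s$ partitions $t$ into non-empty children according to the value of one input. For a distribution $w$ on $\Omega$, let
$$F_s(w)=-\sum_{b\in s}w(b)\,i\big(w(Y=\cdot\mid b)\big),\qquad G_s(w)=F_s(w)-F_{\{t\}}(w)\ge0,$$
where $\{t\}$ is the trivial partition and children of zero mass contribute zero. The *gain* $G_s(w)$ is the usual weighted impurity decrease. We call $s$ *null* if $G_s(P)=0$. By strict concavity, this means that all children have the same label distribution under $P$.

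### Trees and forests

A tree is grown from a sample with empirical distribution $w$. The importance of $X_m$ in that tree is the sum of $G_s(w)$ over its splits on $X_m$. We consider two kinds of trees.

* **Multiway trees of depth $q\le p$**, as in Theorem A. At each impure node of depth less than $q$, $K$ of the unused variables are drawn uniformly. Each offers the split with one child per value.
* **Fully developed binary trees**, as in Breiman's method. At each impure node, $K$ of the non-constant variables are drawn uniformly. Each offers all its threshold splits if it is ordered, and all its subset splits otherwise.

If fewer than $K$ variables remain, all are drawn. The offered split of largest gain is used, even if that gain is zero, and exact ties are broken uniformly. A split is *available* at a node if some draw offers it. Both kinds of trees have the following property, with $\xi>0$ independent of $K$ and $q$.

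> $(\star)$ Given the sample and the ancestors of a node, any split of maximal gain among the available ones is used with probability at least $\xi$.

The learning set $LS$ consists of $N$ independent draws from $P$ and has empirical distribution $\hat P$. Given $LS$, the $N_T$ trees are grown independently. Except in Section 5, each uses $n=\lceil\lambda N\rceil$ draws from $\hat P$, so that $\lambda=1$ is the usual bootstrap. The average importance over the trees is $Imp^{K,q}_{N,N_T}(X_m)$. For $N_T=\infty$, it is the conditional expectation given $LS$.

## 3 Soundness in finite settings

**Setting of this section:** any $K$, $q\ge r$, $N<\infty$, $N_T\le\infty$, with resampling.

**Theorem 1.** *Let $\lambda>0$ and $0<\beta<1/\lambda$. There are constants $C,c>0$, depending only on $P$, $i$, $\lambda$ and $\beta$, such that multiway forests satisfy the following for all $K$, $q\ge r$, $N\ge1$, $1\le N_T\le\infty$ and $\delta>0$.*

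*(a) If $X_m$ is strongly relevant, then*
$$\Pr\big(Imp^{K,q}_{N,N_T}(X_m)\le\delta\big)\le C\big(\delta^{\beta}+N_T^{-\beta}+e^{-cN}\big).$$

*(b) If $X_m$ is irrelevant, then*
$$\Pr\big(Imp^{K,q}_{N,N_T}(X_m)\ge\delta\big)\le Ce^{-cN\delta}.$$

*For fully developed binary trees, (a) holds unchanged, and (b) holds for every $X_m$ independent of $(Y,V^{-m})$.*

The proof is given in Section 3.2. It cannot be a continuity argument, because a positive population importance may disappear in finite samples.

**Example 1.** Let $X_1$ and $\zeta$ be independent fair bits, let $X_2=(X_1,\zeta)$, and let $Y$ be $X_1$ flipped independently with probability $1/4$. Take multiway trees with $K=q=2$. In the population, the two variables tie at the root and receive equal positive importances. In a sample, the finer split on $X_2$ has a strictly larger gain unless $Y$ and $\zeta$ are exactly independent given $X_1$, an event whose probability tends to zero. Below that split, $X_1$ is constant. Its importance thus tends to zero, with or without resampling. Note that $X_1$ is relevant but not strongly relevant.

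### 3.1 Ties between splits

We write perturbations of $P$ as $P(1+h)$, where $h$ is a function on $\Omega$, and use the inner product and norm of $L^2(P)$. For a split $s$ of $t$, let $T_s$ be the space of functions that vanish outside $t$ and depend on $t$ only through the child and the label. Let $W_s\subseteq T_s$ be the subspace of functions with mean zero on every child. The orthogonal projection onto $W_s$ is given on each child $b$ by
$$\Pi_sh=E[h\mid b,Y]-E[h\mid b].$$

**Lemma 2.** *As $h\to0$,*
$$F_s(P(1+h))=F_s(P)+\langle\ell_s,h\rangle+\langle A_sh,h\rangle+o(\|h\|^2), \tag{2}$$
*and the following properties hold.*

1. *$\ell_s\in T_s$, $\langle\ell_s,1\rangle=F_s(P)$, and $A_s$ is positive semidefinite with range $W_s$.*
2. *If $W_s=W_{s'}$, then $F_s\equiv F_{s'}$.*
3. *If $s$ is a null split of $t$, then $\ell_s=\ell_{\{t\}}$, and $G_s(w)\le C\|h\|^2$ for every distribution $w=P(1+h)$.*

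*Proof.* Let $\pi$ be a label distribution, let $\varphi\in L^2(\pi)$, and let $\bar\varphi$ be its mean. Taylor's formula on the face containing $\pi$ gives
$$-(1+\bar\varphi)\,i\Big(\pi+\frac{\pi(\varphi-\bar\varphi)}{1+\bar\varphi}\Big)=-i(\pi)+\langle l_\pi,\varphi\rangle_\pi+\langle a_\pi\varphi,\varphi\rangle_\pi+o(\|\varphi\|_\pi^2).$$
Here $\langle l_\pi,1\rangle_\pi=-i(\pi)$, and the quadratic term is $-\frac12$ times the Hessian of $i$ in the direction $\pi(\varphi-\bar\varphi)$. Thus the self-adjoint operator $a_\pi$ vanishes on constants and is positive definite on centred functions.

The contribution of a child $b$ to $F_s(P(1+h))$ is $P(b)$ times this expression, with $\pi=\pi_b=P(Y=\cdot\mid b)$ and $\varphi=\varphi_b=E[h\mid b,Y=\cdot]$. This proves (2) and the first property, with
$$\ell_s=l_{\pi_b}(Y),\qquad A_sh=(a_{\pi_b}\varphi_b)(Y)\qquad\text{on each child }b. \tag{3}$$

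For $\omega\in b$ with label $y$, the function $\Pi_s1_{\{\omega\}}$ equals
$$P(\omega)\Big(\frac{1_{\{Y=y\}}}{P(b,Y=y)}-\frac1{P(b)}\Big)1_b .$$
Its support is $b$ if $b$ is impure, and is empty otherwise. So $W_s$ determines the impure children. Pure children contribute nothing to $F_s$, which gives the second property.

If $s$ is null, all $\pi_b$ coincide, so $\ell_s=\ell_{\{t\}}$ by (3). Then $G_s=O(\|h\|^2)$ near $h=0$, and $G_s$ is bounded on distributions. ∎

**Definition 1.** Let $s$ and $s'$ be splits of the same node. We say that $s$ **prevails** over $s'$ at $h$ if one of the following holds:

1. $F_s(P)>F_{s'}(P)$;
2. $F_s(P)=F_{s'}(P)$ and $\langle\ell_s-\ell_{s'},h\rangle>0$;
3. $\ell_s=\ell_{s'}$ and $\langle(A_s-A_{s'})h,h\rangle>0$;
4. $F_s\equiv F_{s'}$.

The set of such $h$ is open. By Lemma 2, it is invariant under adding constants, and in all four cases $G_s(P)\ge G_{s'}(P)$. Which case can apply depends only on the pair $(s,s')$. Hence, if $s$ prevails over $s'$ on a compact set $\mathcal K$, then (2) gives
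$$G_s(P(1+\tau h))\ge G_{s'}(P(1+\tau h))\quad\text{for all }h\in\mathcal K\text{ and all small enough }\tau>0. \tag{4}$$

The key step is to find a single direction of noise that settles all the ties along a branch favourably.

**Proposition 3.** *Let $X_m$ be strongly relevant. For either kind of tree, there are splits $s_1,\dots,s_d$ of impure nodes and a non-empty open set $U\subseteq L^2(P)$ such that:*

* *$s_1$ splits the root, and $s_{k+1}$ splits a child of $s_k$;*
* *each $s_k$ is available and prevails, at every $h\in U$, over all available splits of its node;*
* *$s_d$ is a non-null split on $X_m$.*

*For multiway trees, $d\le r$.*

*Proof.* See Appendix A. ∎

Together with $(\star)$ applied to $w=P$, this proposition gives back Theorem A.

### 3.2 Proof of Theorem 1

*Step 1: a tree grown on a fresh sample.* Let $\gamma=G_{s_d}(P)/2$. For a distribution $P'$ on $\Omega$, let $\theta_n(P')$ be the probability that a tree grown on $n$ independent draws from $P'$ gives $X_m$ an importance of at least $\gamma$.

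For $P'=P$, write $w=P(1+n^{-1/2}Z_n)$. By the central limit theorem, $Z_n$ converges in law to a standard Gaussian vector of
$$H=\{h:\langle h,1\rangle=0\}.$$
Since prevailing is invariant under adding constants, the conclusion of Proposition 3 holds on a closed ball $\mathcal K$ of $H$ with positive radius.

Suppose that $Z_n\in\mathcal K$ and that $n$ is large. Then $w$ has full support, each $s_k$ has maximal gain at its node by (4), and $G_{s_d}(w)\ge\gamma$. By $(\star)$, the tree contains the whole branch with conditional probability at least $\xi^d$. For multiway trees, the depth limit does not interfere since $d\le r\le q$. Hence there are $\theta_0>0$ and $n_0$, independent of $K$ and $q$, such that
$$\theta_n(P)\ge\theta_0\qquad\text{for all }n\ge n_0 .$$

*Step 2: from $P$ to $\hat P$.* We use the standard change of measure based on the Rényi divergence. Fix $\nu>1$ with $\nu^3\lambda\beta<1$. For $P'$ of full support, let
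$$D_\nu(P\|P')=\frac1{\nu-1}\ln\sum_{\omega}P(\omega)^\nu P'(\omega)^{1-\nu}.$$
Hölder's inequality, applied to the likelihood ratio of the $n$ draws, gives
$$\theta_n(P)\le\big(\theta_n(P')\,e^{nD_\nu(P\|P')}\big)^{(\nu-1)/\nu}.$$
For $P'=P(1+h)$ and $h\to0$, we have $D_\nu(P\|P')\sim\frac\nu2\|h\|^2$, while the Kullback–Leibler divergence satisfies $D(P'\|P)\sim\frac12\|h\|^2$. With Pinsker's inequality, this provides $\kappa>0$ such that $D(P'\|P)\le\kappa$ implies that $P'$ has full support and $D_\nu(P\|P')\le\nu^2D(P'\|P)$.

Enlarging $C$ if needed, we may assume that $N$ is so large that $n_0\le n\le\nu\lambda N$. Write $\hat\theta=\theta_n(\hat P)$. On the event $\mathcal E=\{D(\hat P\|P)\le\kappa\}$,
$$\hat\theta\ \ge\ \theta_0^{\nu/(\nu-1)}\exp\big(-\nu^3\lambda N\,D(\hat P\|P)\big). \tag{5}$$
Agrawal (2020, Theorem I.3) proves that, for all $N$ and all $0\le x<1$,
$$E\exp\big(xN\,D(\hat P\|P)\big)\le(1-x)^{-(|\Omega|-1)}.$$
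Taking first $x=\nu^3\lambda\beta$ and then $x=1/2$, we obtain
$$E\big[\hat\theta^{-\beta}1_{\mathcal E}\big]\le C,\qquad \Pr(\mathcal E^c)\le2^{|\Omega|}e^{-\kappa N/2}. \tag{6}$$

*Step 3: averaging over the trees.* Given $LS$, the number of trees in which $X_m$ has importance at least $\gamma$ is binomial with parameters $N_T$ and $\hat\theta$. Importances are non-negative. On $\mathcal E$, Chernoff's bound therefore yields
$$\Pr\big(Imp^{K,q}_{N,N_T}(X_m)\le\delta\mid LS\big)\le1_{\{\hat\theta\le2\delta/\gamma\}}+e^{-N_T\hat\theta/8}\le C\,\hat\theta^{-\beta}\big(\delta^\beta+N_T^{-\beta}\big).$$
This also holds for $N_T=\infty$, where the importance is at least $\gamma\hat\theta$. Together with (6), it proves (a).

*Step 4: irrelevant variables.* In a multiway tree, every split on an irrelevant variable is null. In a binary tree, the same is true of a variable independent of $(Y,V^{-m})$, because a node is defined by separate conditions on each input. There are finitely many possible splits. By Lemma 2, the importance of $X_m$ in a tree grown from $w=P(1+h)$ is thus at most $C\|h\|^2$.

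Hoeffding's inequality, applied to $\hat P-P$ and to $w-\hat P$, gives
$$\Pr\big(|w(\omega)-P(\omega)|\ge u\big)\le2e^{-Nu^2/2}+2e^{-nu^2/2}.$$
Hence $E\,e^{c'N\|h\|^2}\le C$ for some $c'>0$. By Jensen's inequality, $E\exp\big(cN\,Imp^{K,q}_{N,N_T}(X_m)\big)\le C$ for some $c>0$. Markov's inequality then gives (b). ∎

### 3.3 Feature selection

**Corollary 4.** *Let $N\ge2$, $q\ge r$ and $0<\beta<1/\lambda$. Select the variables whose importance in a multiway forest exceeds $(\ln N)^2/N$. With probability at least $1-C(N^{-\beta}+N_T^{-\beta})$, all strongly relevant variables are selected and no irrelevant one is.*

*Proof.* Apply Theorem 1 with an exponent strictly between $\beta$ and $1/\lambda$, and take a union bound over the variables. ∎

Theorem A also has a version for the Sequential Random Subspace (SRS) algorithm. This algorithm maintains a set $F$ of selected variables, initially empty. Each iteration forms a set $Q$ of $q$ variables, of which $\min(\lfloor\alpha q\rfloor,|F|)$ are drawn from $F$ and the others uniformly from the variables not yet in $Q$. It then grows a fully developed multiway tree on $Q$. We let each tree use a new resample, and add to $F$ the variables whose importance in that tree exceeds $\delta$.

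**Corollary 5.** *Let $q\ge r$ and $0<\beta<1/\lambda$. For all $K$, all $\alpha\in[0,1]$ and all $\delta$ below a positive constant, the probability that after $N_T$ iterations $F$ misses a strongly relevant variable or contains an irrelevant one is at most*
$$C\big(N_T^{-\beta}+e^{-cN}+N_Te^{-cN\delta}\big).$$

*Proof.* The bound $C\|h\|^2$ of Step 4 holds for every $Q$, so a union bound over the iterations gives the last term.

As long as $F\subseteq R$, the next set $Q$ contains $R$ with conditional probability at least $1/\binom pq$. By (1), a strongly relevant $X_m$ remains strongly relevant within any such $Q$. Steps 1 and 2 apply to these finitely many sets with common constants. Let $\hat\theta$ be the smallest of their success probabilities, and take $\delta<\gamma$. Given $LS$, the probability that $F\subseteq R$ and $X_m\notin F$ at the end is at most $\exp\big(-N_T\hat\theta/\binom pq\big)$. We conclude with (6). ∎

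## 4 Convergence in the number of trees

**Setting of this section:** multiway trees, $K=q=p=2$, $N\to\infty$, with resampling.

In the population forest, the trees are independent, so the probability of missing a strongly relevant variable decays geometrically in $N_T$. Trees that share a learning set behave differently, and the polynomial rate of Theorem 1 is the true worst case.

We first record a consequence of (2) and (3). For a binary output, $a_\pi$ acts on centred functions as a scalar $\mu>0$. A null split $s$ of an impure node $t$ therefore satisfies
$$G_s(P(1+h))=\mu\,\|(\Pi_s-\Pi_{\{t\}})h\|^2+o(\|h\|^2), \tag{7}$$
where $\mu$ depends only on the label distribution in $t$.

**Theorem 6.** *Let $\lambda>0$ and $\beta>1/\lambda$. There is a distribution with two strongly relevant inputs such that*
$$\liminf_{N\to\infty}\Pr\big(Imp^{2,2}_{N,\infty}(X_2)\le\delta\big)\ge\delta^\beta\quad\text{for all small enough }\delta>0,$$
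$$\liminf_{N\to\infty}\Pr\big(Imp^{2,2}_{N,N_T}(X_2)\le\delta\big)\ge N_T^{-\beta}\quad\text{for all large enough }N_T\text{ and all }\delta>0 .$$

*Proof.* Choose $\sigma\in(0,1)$ and $\beta'$ with $(1+\sigma)/\lambda<\beta'<\beta$, and let $\rho=\sqrt{1-\sigma^2}$. Let $Y,\zeta_1,\zeta_2$ be independent signs with means $\rho,0,0$, and set
$$X_1=\zeta_1Y,\qquad X_2=(\zeta_1,\zeta_2).$$
Each input is independent of $Y$, and together they determine it. Both are thus strongly relevant, and both root splits are null.

*The root decision.* Let $\tilde Y=(Y-\rho)/\sigma$, and consider the unit vectors of $H$
$$e_1=X_1\tilde Y,\qquad e_2=\zeta_1\tilde Y,\qquad e_3=\zeta_2\tilde Y,\qquad e_4=\zeta_1\zeta_2\tilde Y.$$
By (7), the gain of $X_1$ minus that of $X_2$ at the root is
$$\mu\big(\langle h,e_1\rangle^2-\langle h,e_2\rangle^2-\langle h,e_3\rangle^2-\langle h,e_4\rangle^2\big)+o(\|h\|^2). \tag{8}$$
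Let $h'$ be the projection of $h$ onto the span of $e_1$ and $e_2$, a plane orthogonal to $e_3$. Since $\langle e_1,e_2\rangle=E[Y\tilde Y^2]=-\rho$, the form $\langle h,e_1\rangle^2-\langle h,e_2\rangle^2$ has eigenvalues $\pm\sigma$ on this plane. The quadratic form in (8) can thus be non-negative only on the closed cone
$$\Gamma=\{h:\ |\langle h,e_3\rangle|\le\sqrt\sigma\,\|h'\|\}.$$

*Unfavourable learning sets.* Write $\hat P=P(1+N^{-1/2}Z_N)$, and write the distribution of a resample as $P(1+N^{-1/2}(Z_N+Z_N^*))$. Let $\vartheta_N$ be the probability, given $LS$, that $X_1$ is used at the root. Along any sequence of learning sets for which $Z_N$ converges, the central limit theorem for triangular arrays shows that $Z_N^*$ converges in law to $g=\lambda^{-1/2}Z$, where $Z$ is standard Gaussian on $H$.

For $x>2$, let $\mathcal B_x$ be the closed unit ball of $H$ centred at $xe_3$. If $z\in\mathcal B_x$ and $z+g\in\Gamma$, then
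$$x-2\le|\langle g,e_3\rangle|+\sqrt\sigma\,\|g'\|\le\sqrt{1+\sigma}\,\big(\langle g,e_3\rangle^2+\|g'\|^2\big)^{1/2}.$$
By compactness of $\mathcal B_x$ and the portmanteau theorem,
$$\limsup_{N\to\infty}\ \sup_{LS:\,Z_N\in\mathcal B_x}\vartheta_N\ \le\ \Pr\Big(\chi^2_3\ge\frac{\lambda(x-2)^2}{1+\sigma}\Big).$$
As $x\to\infty$, the right-hand side is $\exp\big(-(1+o(1))\frac{\lambda x^2}{2(1+\sigma)}\big)$, whereas $\lim_N\Pr(Z_N\in\mathcal B_x)=\exp\big(-(1+o(1))\frac{x^2}2\big)$. Choosing $x$ so that the right-hand side equals $u/2$ gives
$$\liminf_{N\to\infty}\Pr(\vartheta_N\le u)\ge u^{\beta'}\quad\text{for all small enough }u>0. \tag{9}$$

*Conclusion.* A tree with $X_2$ at the root gives it an importance of at most $C\|h\|^2$, and $E\|h\|^2=O(1/N)$. Any other tree gives it at most $\max i$. The first claim follows from (9) with $u=\delta/(2\max i)$.

If $\vartheta_N\le1/(2N_T)$, all trees have $X_2$ at the root with conditional probability at least $1/2$. The second limit inferior is therefore at least $\frac12(2N_T)^{-\beta'}$, which exceeds $N_T^{-\beta}$ for large $N_T$. ∎

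## 5 Without resampling

**Setting of this section:** multiway trees, $K\ge2$, $N\to\infty$, every tree grown on $LS$ itself.

Resampling plays no role in Theorem A. In finite samples, the random choice of candidate variables cannot replace it.

**Theorem 7.** *Let $p\ge r\ge2$ and $\eta>0$. There are a constant $C$ and a distribution with independent inputs, whose relevant variables $X_1,\dots,X_r$ are all strongly relevant, such that the following holds for all large $N$. With probability at least $1-\eta$, simultaneously for all $K\ge2$, $q$ and $N_T\le\infty$,*
$$Imp^{K,q}_{N,N_T}(X_j)\le C/N\qquad\text{for }j=2,\dots,r .$$

*Proof.* Let $X_1$ be uniform on $\{0,1\}$, let $X_2,\dots,X_p$ be uniform on $\{1,\dots,2L\}$, and let $Y=X_1+\dots+X_r \bmod 2$.

Call a node *early* if $X_1$ and at least one of $X_2,\dots,X_r$ are unused there. There are at most $(2L+1)^{p-1}$ possible early nodes. They are impure and all their splits are null. By (7), at such a node, $N/\mu$ times the empirical gain converges in law to $\chi^2_1$ for $X_1$, and to $\chi^2_{2L-1}$ for any other unused variable.

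Consider the event that $X_1$ has the strictly smallest gain at every early node. The limit superior of the probability of its complement is at most
$$(p-1)(2L+1)^{p-1}\big[\Pr(\chi_1^2\ge L)+\Pr(\chi^2_{2L-1}\le L)\big].$$
The bracket decays exponentially in $L$, so this is less than $\eta/2$ for a suitable $L$.

On this event, $X_1$ is never used at an early node, because at least two candidates are drawn there. In every tree, every split on one of $X_2,\dots,X_r$ is then made while $X_1$ is unused, and is therefore null. By Lemma 2, these variables have importance at most $C'\|Z_N\|^2/N$, where $\hat P=P(1+N^{-1/2}Z_N)$. Tightness of $Z_N$ concludes the proof. ∎

Each of the masked variables carries a full bit of information about $Y$ given all the others.

## 6 Result summary

The table concerns a strongly relevant variable in multiway trees with $K\ge2$ and $q\ge r$.

| Trees grown on | Guarantee | Reference |
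|---|---|---|
| The exact distribution, $N_T=\infty$ | Positive importance | Theorem A |
| Resamples of size $\lceil\lambda N\rceil$ | $\Pr(Imp\le\delta)\le C(\delta^\beta+N_T^{-\beta}+e^{-cN})$ for all $\beta<1/\lambda$ | Theorem 1 |
| Resamples of size $\lceil\lambda N\rceil$ | No such general bound for $\beta>1/\lambda$ | Theorem 6 |
| The learning set itself | The importance can be $O(1/N)$ with probability close to one | Theorem 7 |

## 7 Conclusions and future work

The protection of strongly relevant variables against masking carries over from the population forest to finite bagged forests, including Breiman's method with the Gini impurity on finite-valued inputs.

Several limitations remain. The constants depend on the distribution, and in particular on $p$, and we have not made them explicit. The endpoint $\beta=1/\lambda$ is left open. Theorems 6 and 7 concern multiway trees, and the best exponent for binary trees might be larger. Continuous inputs are not covered.

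> **Take-away.** Sampling noise breaks ties in the same way for all trees grown on the same data, and this can mask strongly relevant variables. Resampling removes the obstacle for every $K$. With resamples of relative size $\lambda$, the risk of a miss decays in the number of trees with worst-case exponent $1/\lambda$.

## Appendix A. Proof of Proposition 3

We build the direction $h$ one node at a time. Each modification is small enough to preserve the earlier decisions. It also lies in $T_s$ for the chosen split $s$, so that inside each child, $h$ still depends only on the label.

### A.1 Separating quadratic functions

**Lemma 8.** *For $s$ in a finite set, let $f_s(h)=\langle g_s,h\rangle+\langle B_sh,h\rangle$, where $B_s$ is positive semidefinite and a subspace $T_s$ contains both $g_s$ and the range of $B_s$. Let $M(h)$ be the set of indices maximising $f_s(h)$. Every open neighbourhood $U$ of a point $h_0$ contains a point $h$ such that the functions $f_s$, $s\in M(h)$, are identical and $h-h_0\in T_s$ for all $s\in M(h)$.*

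*Proof.* Call $h\in U$ admissible if $h-h_0\in T_s$ for all $s\in M(h)$. The point $h_0$ is admissible. Take an admissible $h$ for which $M=M(h)$ has minimal size. By continuity, $M(h+u)\subseteq M$ for small $u$.

The gradient $d_s=g_s+2B_sh$ lies in $T_s$. Suppose that the $d_s$, $s\in M$, are not all equal, and let $d$ be one of largest norm. Whenever $d_s\ne d$, we have
$$\langle d-d_s,d\rangle\ge\tfrac12\|d-d_s\|^2>0.$$
So $M(h+\varepsilon d)\subseteq\{s\in M:d_s=d\}$ for small $\varepsilon>0$. The point $h+\varepsilon d$ is then admissible, which contradicts minimality. The gradients thus agree, and for $s,s'\in M$,
$$f_s(h+u)-f_{s'}(h+u)=\langle(B_s-B_{s'})u,u\rangle .$$

Suppose that the $B_s$, $s\in M$, are not all equal. Let $\mu$ be the largest positive number for which the spaces $\ker(B_s-\mu)$, $s\in M$, are not all equal. Pick a vector $e$ that lies in some of them but not in all. It is orthogonal to the common eigenspaces of larger eigenvalues. Hence $\langle B_se,e\rangle\le\mu\|e\|^2$ for all $s\in M$, with equality exactly when $B_se=\mu e$, in which case $e\in T_s$. Again $h+\varepsilon e$ is admissible and has fewer maximisers. So the $B_s$ agree on $M$, and therefore so do the $f_s$. ∎

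### A.2 One node

**Lemma 9.** *Let $\mathcal S$ be a finite non-empty set of splits of an impure node $t$. Let $U$ be an open set containing a function $h_0$ whose restriction to $t$ depends only on the label. There are $s\in\mathcal S$ and $h\in U$ such that $h-h_0\in T_s$ and $s$ prevails at $h$ over every member of $\mathcal S$.*

*If all members of $\mathcal S$ are null, then $s$ can be any split for which $W_s$ is maximal under inclusion within $\mathcal S$.*

*Proof.* Apply Lemma 8 to the linear functions $\langle\ell_s,\cdot\rangle$ of the splits that maximise $F_s(P)$. We obtain $h_1\in U$ and a set $\mathcal S_1$ of splits with a common $\ell_s$, such that $h_1-h_0\in T_s$ for all $s\in\mathcal S_1$. On an open neighbourhood $U_1\subseteq U$ of $h_1$, each member of $\mathcal S_1$ prevails over each member of $\mathcal S\setminus\mathcal S_1$.

Apply Lemma 8 again, in $U_1$ and starting from $h_1$, to the forms $\langle A_s\cdot,\cdot\rangle$ for $s\in\mathcal S_1$. Let $s$ be a maximiser at the resulting point $h$. Any other maximiser has the same operator, hence the same range, hence the same function $F_s$ by Lemma 2. This proves the first assertion.

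Now suppose that all splits are null, and let $W_s$ be maximal. All children of all splits have the same label distribution $\pi$, and all $\ell_{s'}$ coincide. Let $\mu_1>\dots>\mu_k>0$ be the eigenvalues of $a_\pi$ on centred functions, with eigenspaces $E_1,\dots,E_k$. By (3), the eigenspace of $A_{s'}$ for $\mu_j$ is
$$W_{s'}^j=\operatorname{span}\{1_b\,\varphi(Y):\ b\in s',\ \varphi\in E_j\},$$
and $W_{s'}=\bigoplus_jW^j_{s'}$. Again by (3), $A_{s'}h_0$ does not depend on $s'$.

A real vector space is not a finite union of proper subspaces. We can therefore choose $u_j\in W_s^j$ outside every $W_{s'}^j$ that does not contain $W_s^j$. For small $\varepsilon>0$, put
$$h=h_0+\sum_{j=1}^k\varepsilon^ju_j\in U.$$

If $W_{s'}=W_s$, then $s$ prevails over $s'$ by Lemma 2. Otherwise, by maximality, there is a first index $j$ with $W_s^j\not\subseteq W_{s'}^j$. The self-adjoint operator $A_s-A_{s'}$ vanishes on $h_0,u_1,\dots,u_{j-1}$, so
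$$\langle(A_s-A_{s'})h,h\rangle=\varepsilon^{2j}\big(\mu_j\|u_j\|^2-\langle A_{s'}u_j,u_j\rangle\big)+O(\varepsilon^{2j+1}). \tag{10}$$

We claim that $u_j$ is orthogonal to $W^l_{s'}$ for every $l<j$. Take $b\in s$, $b'\in s'$, $\varphi\in E_j$ and $\psi\in E_l$. The function $1_b\psi(Y)$ belongs to $W_s^l\subseteq W_{s'}^l$, so on $b'$ it equals $\psi'(Y)$ for some $\psi'\in E_l$. Therefore
$$\langle1_b\varphi(Y),1_{b'}\psi(Y)\rangle=E\big[1_{b'}\,\varphi(Y)\psi'(Y)\big]=P(b')\langle\varphi,\psi'\rangle_\pi=0,$$
which proves the claim.

Since also $u_j\notin W_{s'}^j$, the spectral theorem gives $\langle A_{s'}u_j,u_j\rangle<\mu_j\|u_j\|^2$. So (10) is positive for small $\varepsilon$. ∎

**Lemma 10.** *Let $s$ and $s'$ be null splits of an impure node, with $W_s\subseteq W_{s'}$. Then each child of $s'$ is contained in a child of $s$.*

*Proof.* Let $\pi$ be the label distribution of the node. Fix $y_0$ in its support and let $\varphi=1_{\{y_0\}}-\pi(y_0)$, which vanishes nowhere. Take $b\in s$ and $b'\in s'$. Since $1_b\varphi(Y)\in W_{s'}$, we have $b\cap b'=b'\cap\{Y\in J\}$ for a subset $J$ of the support of $\pi$, and
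$$0=\sum_{y\in J}\pi(y)\varphi(y)=\pi(y_0)\big(1_J(y_0)-\pi(J)\big).$$
So $\pi(J)\in\{0,1\}$, and $b\cap b'$ is either empty or equal to $b'$. ∎

### A.3 The branch

As $X_m$ is strongly relevant, there is a configuration $v$ such that $Y$ depends on $X_m$ conditionally on $\Phi=\{V^{-m}=v\}$. We maintain:

* a node $t\supseteq\Phi$, reached without splitting on $X_m$;
* an open set $U$ on which each earlier split of the branch prevails over all its rivals;
* a function $h\in U$ whose restriction to $t$ depends only on the label.

Initially $t=\Omega$, $U=L^2(P)$ and $h=0$. The node $t$ is always impure, and a split on $X_m$ is always available, because $t\supseteq\Phi$.

At each step, we apply Lemma 9 to all available splits of $t$. We update $h$, and shrink $U$ to the open subset on which the chosen split $s$ prevails over all of them. If $s$ is on $X_m$, we stop. Otherwise we move to the child that contains $\Phi$, and the three properties are preserved.

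If some available split is non-null, then so is $s$, since it has maximal population gain. If all are null, we use the freedom given by the second assertion of Lemma 9 to avoid $X_m$, as follows.

*Multiway trees.* We claim that some split with maximal $W_s$ is on a relevant variable other than $X_m$. Suppose not. By Lemma 10, each unused variable is then, on $t$, a function of $X_m$ or of an unused irrelevant variable. So on $t$, the whole input $V$ is a function of $(X_m,S)$, where $S$ is the set of unused irrelevant variables. By (1) and the nullity of the split on $X_m$,
$$I(V;Y\mid t)=I(X_m;Y\mid t)+I(S;Y\mid X_m,t)=0 .$$
This contradicts the dependence of $Y$ on $X_m$ in $\Phi\subseteq t$, and proves the claim. We choose such a split.

A non-null multiway split is also on a relevant variable. Every step before the last therefore uses a new variable of $R\setminus\{X_m\}$, and the construction stops after at most $r$ steps.

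*Binary trees.* Every available split has exactly two children. By Lemma 10, when all are null, every $W_s$ is maximal. Moreover $t\ne\Phi$: if all threshold splits, or all subset splits, of $X_m$ were null on $\Phi$, then $Y$ would be independent of $X_m$ there. So some other variable is non-constant on $t$, and we choose a split on it. The nodes shrink strictly, so the construction stops.

In both cases, it can stop only at a non-null split on $X_m$. ∎

## References

- R. Agrawal. Finite-sample concentration of the multinomial in relative entropy. *IEEE Transactions on Information Theory*, 66(10), 2020.
- M. Behr, Y. Wang, X. Li and B. Yu. Provable Boolean interaction recovery from tree ensemble obtained via random forests. *PNAS*, 119(22), 2022.
- L. Breiman. Random forests. *Machine Learning*, 45(1), 2001.
- P. Bühlmann and B. Yu. Analyzing bagging. *Annals of Statistics*, 30(4), 2002.
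- A. Durst, B. Fröhlich and M. Behr. When independent noise outranks correlated signal: max-selection bias in random forests. arXiv:2612.38959, 2026.
- L. Hellerstein, B. Rosell, E. Bach, S. Ray and D. Page. Exploiting product distributions to identify relevant variables of correlation immune functions. *JMLR*, 10, 2009.
- J. Klusowski and P. Tian. Nonparametric variable screening with optimal decision stumps. *AISTATS*, 2021.
- R. Kohavi and G. John. Wrappers for feature subset selection. *Artificial Intelligence*, 97, 1997.
- X. Li, Y. Wang, S. Basu, K. Kumbier and B. Yu. A debiased MDI feature importance measure for random forests. *NeurIPS*, 2019.
- G. Louppe, L. Wehenkel, A. Sutera and P. Geurts. Understanding variable importances in forests of randomized trees. *NIPS*, 2013.
- D. Page and S. Ray. Skewing: an efficient alternative to lookahead for decision tree induction. *IJCAI*, 2003.
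- E. Scornet. Trees, forests, and impurity-based variable importance in regression. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 59(1), 2023.
- F. Soonaye, R. Pinot and E. Scornet. Noise features as a regularization mechanism in random forests: a population analysis of tree complexity and MDI. arXiv:2612.13104, 2026.
- C. Strobl, A.-L. Boulesteix, A. Zeileis and T. Hothorn. Bias in random forest variable importance measures: illustrations, sources and a solution. *BMC Bioinformatics*, 8, 2007.
- A. Sutera. *Importance measures derived from random forests: characterisation and extension*. PhD thesis, University of Liège, 2019. arXiv:2106.09473.
- A. Sutera, C. Châtel, G. Louppe, L. Wehenkel and P. Geurts. Random subspace with trees for feature selection under memory constraints. *AISTATS*, 2018.
- A. Sutera, G. Louppe, V. A. Huynh-Thu, L. Wehenkel and P. Geurts. From global to local MDI variable importances for random forests and when they are Shapley values. *NeurIPS*, 2021.
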